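\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

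\title{The Price of Losing Perspective for Convex Multivariate\\ Functions on Polytope Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard construct in MINLO (mixed-integer nonlinear optimization) is a binary variable that switches a vector between the origin and a polytope $Q\subset\R^d$, where it incurs a convex cost $f$. The convex hull of this disjunction is the perspective relaxation, which general-purpose NLP software handles poorly. Its volume has been compared with that of the perspective-free na\"ive relaxation for a few families of functions on intervals, simplices and boxes. We determine the price of avoiding the perspective function for arbitrary convex functions and polytopes. A single affinely shifted copy of $f$ always gives a relaxation with at most twice the volume of the convex hull. If $Q$ has $m$ facets and $d\ge14/\eps$, then $(2m/d)^{O(1/\eps)}$ shifted copies give a factor of $1+\eps$, with shifts that do not depend on $f$. In particular, the number of copies does not grow with the dimension when $m=O(d)$. For boxes, $(2/\sqrt e+o(1))^{1/\eps}$ copies suffice. In high dimension, both counts, including the constant $2/\sqrt e$, are worst-case optimal among all convex extended formulations that treat $f$ as a black box, even those with $2^d$ perspective cuts.
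\end{abstract}

\section{Introduction}

In many MINLO (mixed-integer nonlinear optimization) models, an indicator variable $z$ controls a group of $d$ activities. If $z=0$, the vector $\bx$ of activity levels vanishes. If $z=1$, then $\bx$ lies in a polytope $Q$ and incurs a convex cost $f(\bx)$. The strongest convex relaxation of this choice uses the perspective function $zf(\bx/z)$; see \cite{GL10}. The division by $z$ is troublesome for NLP solvers, and conic solvers cover only special $f$; see \cite[Sec.~1.2]{LSS22}. Xu and Lee \cite{XL24} therefore ask for which $f$ and $Q$ a lighter relaxation is adequate, with volume as the measure of adequacy.

We show that a lighter relaxation is adequate for every $f$ and $Q$, if $f$ may appear several times with shifted arguments. We also determine how many appearances are needed.

\paragraph{Key definitions.}
Throughout, $Q\subset\R^d$ is a full-dimensional polytope with $m$ facets. A pair $(f,\mu)$ of continuous functions on $Q$ is \emph{admissible} if $f$ is convex, $\mu$ is concave, and $h:=\mu-f$ is nonnegative and not identically zero. The smallest choice of $\mu$ is the concave envelope of $f$. As in \cite{XL24}, the disjunctive set is
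\[
D(f,Q):=\{(\bo,0,0)\}\cup\{(\bx,y,1) ~:~ f(\bx)\le y\le\mu(\bx),~\bx\in Q\}.
\]
Let $\tilde f(\bx,z):=zf(\bx/z)$, with $\tilde f(\bo,0):=0$, and define $\tilde\mu$ likewise. The convex hull of $D(f,Q)$ is the \emph{perspective relaxation}
\[
P:=\{(\bx,y,z) ~:~ \tilde f(\bx,z)\le y\le\tilde\mu(\bx,z),~\bx\in zQ,~0\le z\le1\}.
\]
A point $\ba\in Q$, which we call an \emph{anchor}, gives the convex inequality
\begin{equation}\label{eq:anchor}
y~\ge~ f\bigl(\bx+(1-z)\ba\bigr)-(1-z)f(\ba).
\end{equation}
For a finite nonempty $A\subset Q$, the \emph{anchored relaxation} is
\[
P^A:=\{(\bx,y,z) ~:~ \eqref{eq:anchor}\text{ holds for all }\ba\in A,~y\le\tilde\mu(\bx,z),~\bx\in zQ,~0\le z\le1\}.
\]
By convexity, $P^A\supseteq P$, and the two sets agree when $z\in\{0,1\}$. The right-hand side of \eqref{eq:anchor} is as smooth as $f$, and it evaluates $f$ only on $Q$. If $f$ is convex on a larger set, anchors outside $Q$ also make sense. In particular, when $f(\bo)=0$, the anchor $\bo$ gives the \emph{na\"ive relaxation} $y\ge f(\bx)$.

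For a convex set $R\supseteq P$, the \emph{cut-off amount} is $\Delta(R,P):=\vol(R)-\vol(P)$, and the \emph{cut-off ratio} is $\Delta(R,P)/\vol(R)$. It is convenient to work with the \emph{excess}
\[
\ex(R):=\Delta(R,P)/\vol(P).
\]
The cut-off ratio equals $\ex(R)/(1+\ex(R))$, so our upper bounds and our asymptotic results apply to it as well.

\paragraph{Background.}
The comparison of relaxations by volume goes back to \cite{LM94}. The perspective and na\"ive relaxations were compared in this way on intervals in \cite{LSS22,LSSX23}, on simplices in \cite{XL22}, and on boxes in \cite{XL24}. As a box grows, the cut-off ratio of the na\"ive relaxation tends to $0$ for $e^{\bc^\top\bx}-1$, but not for $(\bc^\top\bx)^q$ with $q>1$ \cite{XL24}. That paper also gives a sufficient condition for the first behavior. It leaves general functions and domains open, and names two obstacles: integrating over a polytope, and finding the concave envelope. Our arguments need neither computation.

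Inequality \eqref{eq:anchor} is not new. For univariate $f$ and one suitably chosen anchor, it is the approximated projected perspective reformulation of Frangioni, Furini and Gentile \cite{FFG16}; see \cite{WSLZ15} for a related reformulation of quadratic problems. Other alternatives are the linear perspective cuts of \cite{FG06}, and the approximation of \cite{FSG20}, which keeps the division but perturbs the denominator. See \cite{BGV21} for a review of computational experience. We know of no earlier volume guarantee for \eqref{eq:anchor} over all convex functions, and of no lower bound for general perspective-free formulations.

The number $2/\sqrt e$ is known from a different problem. Dyer, F\"uredi and McDiarmid \cite{DFM92} proved that $(2/\sqrt e+o(1))^d$ random vertices are the threshold for spanning most of the volume of the $d$-cube. We adapt their large-deviation calculation, and $1/\eps$ takes the place of $d$.

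\paragraph{Organization and contributions.}
In Section~\ref{sec:basics}, we show that any single anchor in $Q$ gives a cut-off ratio of at most $1/2$. We then identify one geometric parameter of $(Q,A)$ that controls the excess of $P^A$ for all functions at once (Theorem~\ref{thm:Lambda}). In Section~\ref{sec:poly}, we prove that $(2m/d)^{O(1/\eps)}$ anchors give excess at most $\eps$ on every polytope of dimension at least $14/\eps$; in lower dimension, the number needed is bounded in terms of $\eps$ alone (Theorem~\ref{thm:poly}). In Section~\ref{sec:box}, we reduce the count to $(2/\sqrt e+o(1))^{1/\eps}$ for boxes (Theorem~\ref{thm:box}). In Section~\ref{sec:lower}, we show that every black-box formulation is dominated by anchored inequalities and perspective cuts (Theorem~\ref{thm:normal}), and we deduce matching lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:conc} has concluding remarks.

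\paragraph{Notation.}
Deterministic vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $t_+:=\max\{t,0\}$. The random point $X$ is uniform on $Q$. The random variable $Z$ is independent of $X$ and has density $(d+1)(d+2)z^d(1-z)$ on $[0,1]$. Thus $\E(1-Z)=2/(d+3)$ and $\E(1-Z)^{-1}=d+2$.

\section{Basics}\label{sec:basics}

For $0<z<1$, define the normalized Jensen gap
\[
\delta_f(\bx,\ba,z):=\frac{zf(\bx)+(1-z)f(\ba)-f(z\bx+(1-z)\ba)}{1-z}.
\]
It is additive in $f$, and nonnegative when $f$ is convex. For almost every $\bx\in Q$, the concave function $h$ has a tangent affine function $\ell_\bx$ at $\bx$, and $\ell_\bx\ge h\ge0$ on $Q$.

\begin{lemma}\label{lem:formula}
We have
\begin{equation}\label{eq:ex}
\ex(P^A)=\frac{\E\min_{\ba\in A}\delta_f(X,\ba,Z)}{(d+1)\,\E h(X)},
\end{equation}
and, for $\ba\in Q$,
\begin{equation}\label{eq:tangent}
\delta_f(\bx,\ba,z)~\le~\delta_{-h}(\bx,\ba,z)~\le~\ell_\bx(\ba)-h(\ba)~\le~\ell_\bx(\ba).
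\end{equation}
\end{lemma}
\begin{proof}
For $\bx\in Q$, the fiber of $P$ over $(z\bx,z)$ has length $zh(\bx)$. The fiber of $P^A$ is longer by $(1-z)\min_{\ba}\delta_f(\bx,\ba,z)$. Integrating with the Jacobian $z^d$, as in \cite[Sec.~2]{XL24}, gives
\[
\vol(P)=\frac{\vol(Q)}{d+2}\,\E h(X),\qquad
\Delta(P^A,P)=\frac{\vol(Q)}{(d+1)(d+2)}\,\E\min_{\ba\in A}\delta_f(X,\ba,Z).
\]
For \eqref{eq:tangent}, use $\delta_{-h}=\delta_f+\delta_{-\mu}$ and $h(z\bx+(1-z)\ba)\le zh(\bx)+(1-z)\ell_\bx(\ba)$.
\end{proof}

\begin{remark}
Our upper bounds all pass through $\delta_{-h}=\delta_f+\delta_{-\mu}$. So they remain true if $y\le\tilde\mu(\bx,z)$ is replaced by $y\le\mu(\bx+(1-z)\ba)-(1-z)\mu(\ba)$ for $\ba\in A$. No perspective function then remains, even for nonlinear $\mu$. Also, an invertible affine map $\bx\mapsto\mathbf M\bx+\bb$ of the domain induces the linear map $(\bx,y,z)\mapsto(\mathbf M\bx+z\bb,y,z)$ of the relaxations. So all of our results are affinely invariant, and the position of $Q$ relative to the origin is irrelevant.
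\end{remark}

For $0\le t\le1$, let $Q_t:=(1-t)Q+t\conv A$. These sets decrease as $t$ increases. Define
\[
\lambda_A(\bx):=\max\{t\in[0,1]:\bx\in Q_t\},\qquad \Lambda(A):=(d+1)\,\E\lambda_A(X).
\]
The graph of $\lambda_A$ is the upper boundary of $\conv\bigl((Q\times\{0\})\cup(A\times\{1\})\bigr)$. So $\lambda_A$ is concave, piecewise linear, and positive on the interior of $Q$. For a single anchor, $\vol(Q_t)=(1-t)^d\vol(Q)$ and $\Lambda(A)=1$. Hence $\Lambda(A)\ge1$ in general.

\subsection{One anchor}

The excess of the na\"ive relaxation is unbounded: take $f(x)=x^2$ on $[1,1+u]$, with $\mu$ the secant, and let $u\to0$. Moving the anchor into $Q$ repairs this.

\begin{proposition}\label{prop:one}
Let $(f,\mu)$ be admissible.
\begin{itemize}
\item[(a)] Every $\ba\in Q$ satisfies $\ex(P^{\{\ba\}})\le1$.
\item[(b)] If $Q$ is a simplex, then some vertex $\bv$ satisfies $\ex(P^{\{\bv\}})\le1/(d+1)$.
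\item[(c)] If $Q$ is a box, then in every pair of opposite vertices, some $\bv$ satisfies $\ex(P^{\{\bv\}})\le1/2$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Because $zQ+(1-z)\ba\subseteq Q$, we have $z^d\,\E h(zX+(1-z)\ba)\le\E h(X)$. By Fatou's lemma,
\[
\E\ell_X(\ba)\le\liminf_{z\uparrow1}\E\frac{h(zX+(1-z)\ba)-zh(X)}{1-z}\le\lim_{z\uparrow1}\frac{z^{-d}-z}{1-z}\,\E h(X)=(d+1)\E h(X).
\]
Now apply Lemma~\ref{lem:formula}.

(b) Computing fibers as in Lemma~\ref{lem:formula}, and using $\delta_f\le\delta_{-h}$ and $h(\bv)\ge0$, we get
\[
\vol(P^{\{\bv\}})\le\int_0^1z^d\int_Qh(z\bx+(1-z)\bv)\,d\bx\,dz=\int_Qh\,\lambda_{\{\bv\}}.
\]
The $d+1$ functions $\lambda_{\{\bv\}}$ are the barycentric coordinates, so they sum to $1$. Because $\int_Qh=(d+2)\vol(P)$, we obtain $\sum_\bv\Delta(P^{\{\bv\}},P)\le\vol(P)$.

(c) Opposite vertices $\bv,\bv'$ belong to every simplex of the corresponding Kuhn triangulation. Summing the last inequality over these simplices gives $\Delta(P^{\{\bv\}},P)+\Delta(P^{\{\bv'\}},P)\le\vol(P)$.
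\end{proof}

\subsection{Several anchors}

The next lemma separates the role of the function from that of the domain.

\begin{lemma}\label{lem:BM}
Let $\rho:=(d+1)\ex(P^A)$. For every $t>0$,
\[
\E\Bigl[h(X)\Bigl(1-\frac t{\lambda_A(X)}\Bigr)_+\Bigr]\le e^{-\rho t}\,\E h(X).
\]
\end{lemma}
\begin{proof}
We may assume $t<1$. Let $\phi(\bx):=\min_{\ba\in A}\ell_\bx(\ba)\ge0$. Lemma~\ref{lem:formula} gives $\int_Q\phi\ge\rho\int_Qh$. Put
\[
K:=\{(\bx,y):\bx\in Q,~0\le y\le h(\bx)\},\qquad K_t:=(1-t)K+t(\conv A\times\{0\}),
\]
and $V(t):=\vol(K_t)$. The fiber of $K_t$ over $\bw\in Q_t$ is $[0,h_t(\bw)]$, where $h_t(\bw)$ is the maximum of $(1-t)h(\bx)$ over all representations $\bw=(1-t)\bx+t\ba$ with $\bx\in Q$ and $\ba\in\conv A$. We claim that, almost everywhere on $Q_t$,
\begin{equation}\label{eq:sandwich}
\bigl(1-t/\lambda_A(\bw)\bigr)h(\bw)~\le~ h_t(\bw)~\le~ h(\bw)-t\phi(\bw).
\end{equation}
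The upper bound follows from $(1-t)h(\bx)\le(1-t)\ell_\bw(\bx)=h(\bw)-t\ell_\bw(\ba)$. For the lower bound, write $\bw=(1-\lambda)\bq+\lambda\ba$, with $\lambda=\lambda_A(\bw)$, $\bq\in Q$ and $\ba\in\conv A$. Then
\[
\bw-t\ba=(1-t/\lambda)\bw+(t/\lambda)(1-\lambda)\bq.
\]
The two coefficients are nonnegative and sum to $1-t$. So $\bx:=(\bw-t\ba)/(1-t)$ lies in $Q$, and $(1-t)h(\bx)\ge(1-t/\lambda)h(\bw)$.

For $0<s<t$, we have $K_s=(1-s/t)K+(s/t)K_t$. The Brunn--Minkowski inequality (see \cite{Sch14}) and the upper bound in \eqref{eq:sandwich} give
\[
\Bigl(\frac{V(t)}{V(0)}\Bigr)^{s/t}\le\frac{V(s)}{V(0)}\le1-\frac s{V(0)}\int_{Q_s}\phi\le\exp\Bigl(-\frac s{V(0)}\int_{Q_s}\phi\Bigr).
\]
Raise this to the power $t/s$, and let $s\downarrow0$. The sets $Q_s$ exhaust the interior of $Q$, so $V(t)\le e^{-\rho t}V(0)$. The lower bound in \eqref{eq:sandwich} completes the proof.
\end{proof}

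We will use Berwald's inequality \cite{Ber47}: for a concave $g\ge0$ on $Q$, the quantity $\bigl(\binom{d+p}{d}\E g(X)^p\bigr)^{1/p}$ is nonincreasing in $p>0$. Comparing $p=1$ with $p=2$, with $p\to\infty$, and with $p\to0$ gives
\begin{equation}\label{eq:berwald}
\E g(X)^2\le2(\E g(X))^2,\qquad \max_Qg\le(d+1)\E g(X),\qquad e^{\E\ln g(X)}\ge e^{-\gamma}\,\E g(X),
\end{equation}
where $\gamma$ is Euler's constant.

\begin{theorem}\label{thm:Lambda}
For every polytope $Q$ and every finite nonempty $A\subset Q$,
\[
\frac1{\Lambda(A)}\biggl(1-\sqrt{\frac{3\Lambda(A)}{d+1}}\biggr)_+^2~\le~\sup_{(f,\mu)\text{ admissible}}\ex(P^A)~\le~\frac7{\Lambda(A)}.
\]
\end{theorem}
\begin{proof}
Integrating Lemma~\ref{lem:BM} over $t>0$ gives $\rho\,\E[h(X)\lambda_A(X)]\le2\,\E h(X)$. By Jensen's inequality and \eqref{eq:berwald},
\[
\E[h(X)\lambda_A(X)]\ge e^{\E\ln h(X)+\E\ln\lambda_A(X)}\ge e^{-2\gamma}\,\E h(X)\,\E\lambda_A(X).
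\]
The upper bound follows, because $2e^{2\gamma}<7$.

For the lower bound, suppose that $\tau:=\sqrt{3\Lambda(A)/(d+1)}<1$. Take $\mu:=0$ and $f:=-\min\{\lambda_A,\tau\}$, so that $(d+1)\E h(X)\le\Lambda(A)$. If $\lambda_A(\bx)+1-z\le\tau$, then every $\ba\in A$ satisfies $h(z\bx+(1-z)\ba)\ge zh(\bx)+1-z$, and so $\delta_f(\bx,\ba,z)\ge1-\tau$. Because $\Lambda(A)\ge1$, we have $\E[\lambda_A(X)+1-Z]\le\tau^2$. By Markov's inequality, the numerator in \eqref{eq:ex} is at least $(1-\tau)^2$.
\end{proof}

In particular, for a prescribed anchor, Proposition~\ref{prop:one}(a) is tight as $d\to\infty$.

\section{Comparing relaxations on general polytope domains}\label{sec:poly}

Theorem~\ref{thm:Lambda} reduces our task to finding a small set $A$ for which $\Lambda(A)$ is large. Uniformly random points do this. We freely use the facts that affine images of $X$ have log-concave distributions, and that such distributions have log-concave tail functions \cite{Pre73}.

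\begin{lemma}\label{lem:random}
There is an absolute constant $C$ with the following property. Let $1\le k\le d$ be an integer, and let $A$ consist of $N\ge(2m/d)^{Ck}$ independent uniform points of $Q$. Then $\Lambda(A)\ge k/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Write $Q=\{\bx:s_i(\bx)\ge0,~i=1,\dots,m\}$, where each affine function $s_i$ is scaled so that $s_i(X)$ has median $1$. By log-concavity of the tail function, for $0<u\le1$ we have $\Pr(s_i(X)\le u)\le1-2^{-u}\le u$ and $\Pr(s_i(X)>1/u)\le2^{-1/u}\le u$. Hence
\begin{equation}\label{eq:logs}
\E\bigl(\ln(u/s_i(X))\bigr)_+\le u,\qquad \E|\ln s_i(X)|\le2.
\end{equation}

\emph{Step 1: the cells of $\lambda_A$.}
Each full-dimensional cell of linearity of $\lambda_A$ has the form $\conv(F\cup B)$. Here $\lambda_A$ agrees on the cell with an affine function $\ell$ such that $\ell\ge0$ on $Q$ and $\ell\ge1$ on $A$; the set $F:=Q\cap\{\ell=0\}$ is a face of $Q$; and $B:=A\cap\{\ell=1\}$. Call $j:=d-\dim F\ge1$ the \emph{type} of the cell. If $F=\emptyset$, then $j=d+1$, and $\lambda_A=1$ on the cell.

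Suppose that $F\ne\emptyset$. By linear-programming duality and Carath\'eodory's theorem, $\ell$ is a nonnegative combination of linearly independent functions $s_i$ that vanish on $F$. Extend these to a basis $\{s_i:i\in S\}$ of the affine functions that vanish on $F$, and assign one such $S$ to the cell. Then $|S|=j$, the map $\pi:=(s_i)_{i\in S}$ is onto $\R^j$, and $\ell=\boldsymbol\alpha^\top\pi$ with $\boldsymbol\alpha\ge\bo$. The cell is full-dimensional, so $|B|\ge j$. Almost surely, no hyperplane of $\R^j$ contains the images of $j+1$ points of $A$. So $|B|=j$.

A triangulation of $F$ now divides the cell into simplices, each having the $j$ points of $B$ as vertices and its other vertices in $F$. Therefore $\lambda_A$ has mean $j/(d+1)$ on every cell of type $j$. It follows that \emph{$\Lambda(A)$ is the volume-weighted average of the types}.

We also need the volume of a cell of type $j<d$. Let $g$ be the density of $\pi(X)$, in the version proportional to $\vol_{d-j}(Q\cap\pi^{-1}(\bw))$. It is log-concave. Let $T:=\conv(\{\bo\}\cup\pi(B))$. In affine coordinates in which $\pi$ is a coordinate projection, the determinant formula for the volume of a simplex gives
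\begin{equation}\label{eq:cell}
\frac{\vol(\conv(F\cup B))}{\vol(Q)}=\binom dj^{-1}g(\bo)\vol(T).
\end{equation}
Consider two cells with the same $S$, and data $(\boldsymbol\alpha,T)$ and $(\hat{\boldsymbol\alpha},\hat T)$. The nonzero linear form $(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)^\top\bw$ is nonnegative on $T$ and nonpositive on $\hat T$. So $T\cap\hat T$ has measure zero.

\emph{Step 2: discarding cells close to the boundary.}
The function
\[
\Phi(\bx):=\sum_{i=1}^m\Bigl(\ln\frac k{m\,s_i(\bx)}\Bigr)_+
\]
is convex, and $\E\Phi(X)\le k$ by \eqref{eq:logs}. By the inequalities of Jensen and Markov, the cells whose centroid $\bc$ has $\Phi(\bc)>4k$ fill at most a quarter of $Q$. Call a cell \emph{bad} if $\Phi(\bc)\le4k$ and its type is less than $k$. It suffices to prove that the expected fraction of $Q$ filled by bad cells is at most $1/8$. Indeed, with probability at least $1/2$, the cells of type at least $k$ then fill at least half of $Q$.

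Fix $S$ with $|S|=j<k$ and $\pi$ onto. For a bad cell to which $S$ is assigned, let $\bar\bw$ be the mean of the points $\pi(B)$, and put
\[
T':=\tfrac1{16}(T+\bar\bw)\subseteq\tfrac18T.
\]
We have $\pi(\bc)=\frac j{d+1}\bar\bw$. So every $\bw\in T'$ has $w_i\ge\frac d{16k}s_i(\bc)$ for $i\in S$, and consequently
\begin{equation}\label{eq:notsmall}
\sum_{i\in S}(-\ln w_i)_+\le4k+k\ln(16m/d).
\end{equation}
Let $W$ be the union of these sets $T'$, and let
\[
U:=\int_Wg,\qquad\Theta:=\max\Bigl\{1,\ \max_{\ba\in A}\frac{g(\bo)}{g(\pi(\ba))}\Bigr\}.
\]
By log-concavity, $g\ge g(\bo)/\Theta$ on $T$, and so $g\ge g(\bo)\Theta^{-1/8}$ on $\frac18T$. By \eqref{eq:cell}, the fraction of $Q$ filled by the bad cells with this $S$ is
\begin{equation}\label{eq:badS}
\binom dj^{-1}16^jg(\bo)\vol(W)\le\binom dj^{-1}16^j\,\Theta^{1/8}U.
\end{equation}
Log-concavity also gives
\begin{equation}\label{eq:Theta}
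\E\Theta^{1/2}\le1+N\int\sqrt{g(\bo)g(\bw)}\,d\bw\le1+N\int g(\bw/2)\,d\bw\le2^{j+1}N.
\end{equation}

\emph{Step 3: $U$ is small.}
For $\br\in\mathbb Z^j$, let $G_\br:=\prod_i[e^{r_i},e^{r_i+1})$ and $p_\br:=\int_{G_\br}g$. Suppose that $G_\br$ contains a point $\bw$ of some $T'$. Then $\boldsymbol\alpha^\top\bw'\le e\,\boldsymbol\alpha^\top\bw\le e/8<1$ for all $\bw'\in G_\br$. So $G_\br$ contains no point of $\pi(A)$. Moreover, by \eqref{eq:notsmall}, $\br$ belongs to
\[
\mathcal R:=\Bigl\{\br\in\mathbb Z^j:\sum_i(-r_i)_+\le H\Bigr\},\qquad H:=5k+k\ln(16m/d).
\]
Therefore
\[
\E U\le\sum_{\br\in\mathcal R}p_\br(1-p_\br)^N\le N^{-1/2}\sum_{\br\in\mathcal R}\sqrt{p_\br}.
\]

By \eqref{eq:logs}, $\sum_\br p_\br\|\br\|_1\le3j$. So the vectors with $\|\br\|_1\le6j$ carry at least half of the mass. There are at most $2^j\binom{7j}j\le2^{8j}$ of them, so one of them, say $\br'$, has $p_{\br'}\ge2^{-10j}$. For $\br\in\mathcal R$, let $\bv$ be the coordinatewise maximum of $\br$ and $\br'$. Then
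\[
\tfrac12(G_\br+G_{\br'})\subseteq G^+_\bv:=\prod_i[e^{v_i-1},e^{v_i+1}),
\]
so log-concavity gives $\sqrt{p_\br p_{\br'}}\le\int_{G_\bv^+}g$. These integrals sum to $2^j$ over $\bv\in\mathbb Z^j$. The vector $\bv-\br$ is nonnegative and integral, with coordinate sum at most $H+6j$. So each $\bv$ arises from at most $2^{H+7j}$ vectors $\br\in\mathcal R$. We conclude that
\[
\E U\le2^{H+13j}N^{-1/2}.
\]

\emph{Step 4: summation.}
Because $U\le1$, H\"older's inequality and \eqref{eq:Theta} give
\[
\E[\Theta^{1/8}U]\le(\E\Theta^{1/2})^{1/4}(\E U)^{3/4}\le(2m/d)^{O(k)}N^{-1/8}.
\]
Sum \eqref{eq:badS} over $S$ and over $j<k$, using $\binom mj/\binom dj\le(em/d)^j$. The expected fraction of $Q$ filled by bad cells is at most $(2m/d)^{O(k)}N^{-1/8}$, with an absolute implied constant. This is at most $1/8$ when $C$ is large enough.
\end{proof}

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ such that the following holds. For every polytope $Q\subset\R^d$ with $m$ facets and every $0<\eps\le1/2$, there is a set $A\subset Q$ with
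\[
|A|\le\begin{cases}(2m/d)^{C/\eps},&\text{if }d\ge14/\eps;\\ (1/\eps)^{Cd},&\text{if }d<14/\eps,\end{cases}
\]
such that $\ex(P^A)\le\eps$ for all admissible $(f,\mu)$ simultaneously.
\end{theorem}
\begin{proof}
If $d\ge14/\eps$, combine Theorem~\ref{thm:Lambda} with Lemma~\ref{lem:random} for $k:=\lceil14/\eps\rceil$.

Suppose that $d<14/\eps$. By John's theorem (see \cite{Bal97}), we may assume that $\mathbb B\subseteq Q\subseteq d\,\mathbb B$. Let $\eta:=\eps/(d+2)^2$, and let $A\subset Q$ be an $\eta^2$-net of size at most $(3d/\eta^2)^d=(1/\eps)^{O(d)}$. For $\bx\in(1-\eta)Q$, choose $\ba\in A$ with $\|\ba-\bx\|\le\eta^2$. Both points $\bx\pm(\ba-\bx)/\eta$ lie in $Q$, where $\ell_\bx$ and $h$ are nonnegative. Hence $\ell_\bx(\ba)\le(1+\eta)h(\bx)$ and $h(\ba)\ge(1-\eta)h(\bx)$. So $\delta_{-h}(\bx,\ba,z)\le2\eta h(\bx)$.

The remaining points $\bx$ have probability at most $d\eta$. For them, \eqref{eq:berwald} gives
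\[
\delta_{-h}(\bx,\ba,z)\le\frac{\max_Qh}{1-z}\le\frac{(d+1)\E h(X)}{1-z}.
\]
By Lemma~\ref{lem:formula}, $\ex(P^A)\le2\eta+d(d+2)\eta\le\eps$.
\end{proof}

\section{Cut-off ratio on box domains}\label{sec:box}

For a box of large dimension, Theorem~\ref{thm:poly} uses $2^{O(1/\eps)}$ anchors. To get the best base of the exponential, we use random vertices. By affine invariance, we take $Q=[-1,1]^d$; this also covers the zonotopes of \cite{XL24}, viewed in their affine hulls. Let
\[
\kappa:=\ln(2/\sqrt e)=\ln2-\tfrac12.
\]
To decide whether $\lambda_A(\bx)\ge L/d$, we only need the coordinates of $\bx$ that are within $2L/d$ of $\pm1$. Typically there are $O(L)$ of them, however large $d$ is. We match these coordinates by truncated importance sampling, in the manner of \cite{CD18}.

\begin{lemma}\label{lem:box}
Fix $0<\eta<1$. For $1\le L\le d$, let $A$ consist of $N:=\lceil e^{(\kappa+2\eta)L}\rceil$ independent uniform vertices $\ba^1,\dots,\ba^N$ of $[-1,1]^d$, independent of $X$. Then
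\[
\Pr\bigl(\lambda_A(X)<(1-\eta)L/d\bigr)\to0\quad\text{as }L\to\infty,\text{ uniformly in }d\ge L.
\]
\end{lemma}
\begin{proof}
Let $t:=L/d$. For $\bx\in Q$, put $u_i:=\sign(x_i)(|x_i|-1+t)_+/t$, so that $|x_i-tu_i|\le1-t$. Given $\bx$, let $Y$ be a random vertex with independent coordinates of means $u_i$. Its density with respect to the uniform distribution on the vertices is $w(\ba):=\prod_i(1+u_ia_i)$. Let $\Omega:=e^{(\kappa+\eta)L}$ and $p(\bx):=\Pr(w(Y)>\Omega\mid\bx)$.

When $\bx=X$, each $u_i$ is $0$ with probability $1-t$, and is otherwise uniform on $[-1,1]$. So for $\theta>0$,
\[
\E\,w(Y)^\theta=\bigl(1+t(\psi(\theta)-1)\bigr)^d\le e^{L(\psi(\theta)-1)},\qquad
\psi(\theta):=\frac12\int_{-1}^1(1+u)^{1+\theta}du=\frac{2^{1+\theta}}{2+\theta}.
\]
We have $\psi(0)=1$ and $\psi'(0)=\kappa$. So Markov's inequality, with $\theta$ small, gives $\E p(X)\le e^{-cL}$ for some $c=c(\eta)\in(0,\eta/2]$.

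Let $S:=\{i:|x_i|>1-2t\}$. With probability at least $1-4/L$, the point $\bx=X$ satisfies
\[
p(\bx)\le Le^{-cL},\qquad |S|\le L^2,\qquad \max_i|x_i|\le1-t/L^2.
\]
Fix such an $\bx$, and let $w':=w\cdot\mathbf 1_{\{w\le\Omega\}}$. For any function $\chi$ on the vertices with $|\chi|\le2$, bounding the bias and the variance gives
\[
\E\Bigl|\frac1N\sum_{n=1}^Nw'(\ba^n)\chi(\ba^n)-\E\chi(Y)\Bigr|\le2p(\bx)+2\sqrt{\Omega/N}\le4Le^{-cL}.
\]
Apply this to $\chi=1$, and to $\chi(\ba)=a_i-u_i$ for $i\in S$. By Markov's inequality, with probability $1-O(L^5e^{-cL}/\eta)$, the point
\[
\bar\ba:=\frac{\sum_nw'(\ba^n)\ba^n}{\sum_nw'(\ba^n)}\in\conv A
\]
is well defined, and $|\bar a_i-u_i|\le\eta/L^2$ for all $i\in S$. Let $t':=(1-\eta)t$. For $i\in S$,
\[
|x_i-t'\bar a_i|\le(1-\eta)|x_i-tu_i|+\eta|x_i|+t|\bar a_i-u_i|\le(1-\eta)(1-t)+\eta=1-t'.
\]
For $i\notin S$, we have $|x_i-t'\bar a_i|\le1-2t+t'\le1-t'$. So $\bx\in(1-t')Q+t'\bar\ba$, and $\lambda_A(\bx)\ge t'$.
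\end{proof}

\begin{theorem}\label{thm:box}
Every box of dimension $d\ge2/\eps$ has a set $A$ of at most
\[
\bigl(2/\sqrt e+o(1)\bigr)^{1/\eps}
\]
vertices such that $\ex(P^A)\le\eps$ for all admissible $(f,\mu)$ simultaneously. Here $o(1)\to0$ as $\eps\to0$, uniformly in $d$.
\end{theorem}
\begin{proof}
Fix $0<\eta\le1/4$. Let $L:=(1-\eta)^{-2}\eps^{-1}\le d$ and $t':=(1-\eta)L/d$. By Lemma~\ref{lem:box}, there is a fixed set $A$ of at most $\lceil e^{(\kappa+2\eta)L}\rceil$ vertices with $\Pr(\lambda_A(X)<t')\le\zeta$, where $\zeta\to0$ as $\eps\to0$, uniformly in $d$. By the Cauchy--Schwarz inequality and \eqref{eq:berwald}, the event $\lambda_A(X)<t'$ contributes at most $\sqrt{2\zeta}\,\E h(X)$ to $\E h(X)$. So Lemma~\ref{lem:BM}, with $t=\eta t'$, gives
\[
(1-\eta)\bigl(1-\sqrt{2\zeta}\bigr)\le e^{-\rho\eta t'}.
\]
Because $-\ln(1-\eta)<\eta/(1-\eta)$, we get $\rho t'\le1/(1-\eta)$ once $\eps$ is small in terms of $\eta$. Then $\ex(P^A)\le\rho/d\le(1-\eta)^{-2}L^{-1}=\eps$. As $\eta$ is arbitrary, the result follows.
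\end{proof}

\section{Lower bounds for black-box formulations}\label{sec:lower}

A modeler could try to improve on these counts by adapting the anchors to $f$, by using other affine arguments, or by adding variables and cuts. The following model allows all of these.

\begin{definition}
A \emph{black-box scheme} with $N\ge1$ occurrences and $M$ queries receives $Q$, $\mu$, and an oracle for a convex $f:\R^d\to\R$ with $f\le\mu$ on $Q$. It adaptively queries points $\bb_1,\dots,\bb_M$. The oracle returns values and subgradients, that is, affine functions $\ell_j\le f$ with $\ell_j(\bb_j)=f(\bb_j)$. From this information, the scheme determines a convex set $\mathcal C\subseteq\R^{d+2}\times(\R^{d+1})^N$. Its relaxation $R$ is the projection on $(\bx,y,z)$ of
\[
\bigl\{(\bx,y,z,\bw_1,t_1,\dots,\bw_N,t_N)\in\mathcal C ~:~ t_i\ge f(\bw_i),~i=1,\dots,N\bigr\}.
\]
We require that $R\supseteq D(f,Q)$ for every such $f$ and all correct oracle answers.
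\end{definition}

There is no limit on the complexity of $\mathcal C$. It absorbs any number of auxiliary variables and convex constraints in which $f$ does not occur. The relaxation $P^A$ comes from a scheme with $N=M=|A|$. The next theorem shows that anchored inequalities are the best possible use of an occurrence of $f$. Its proof is a resisting-oracle argument, in the tradition of \cite{NY83}.

\begin{theorem}\label{thm:normal}
Let $R$ be the relaxation produced by a black-box scheme for $f$. There is a set $A\subset\R^d$ with $|A|\le N$ such that $R$ contains every point of $P^A$ that satisfies the perspective cuts $y\ge\tilde\ell_j(\bx,z)$, $j=1,\dots,M$.
\end{theorem}
\begin{proof}
Because the origin is in $R$, the set $\mathcal C$ contains a point $(\bo,0,0,\ba_1,\alpha_1,\dots,\ba_N,\alpha_N)$ with $\alpha_i\ge f(\ba_i)$. Let $A:=\{\ba_1,\dots,\ba_N\}$. Fix $0<z\le1$, and define
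\[
\hat f(\bw):=\max\Bigl\{\max_j\ell_j(\bw),\ \max_i\frac{f(z\bw+(1-z)\ba_i)-(1-z)f(\ba_i)}z\Bigr\}.
\]
This function is convex, and $\ell_j\le\hat f\le f$. So the oracle answers are also correct for $\hat f$, and the same set $\mathcal C$ must be valid for $\hat f$.

Suppose that $(z\bx,zy,z)\in P^A$ satisfies the cuts. This says exactly that $\bx\in Q$ and $\hat f(\bx)\le y\le\mu(\bx)$. So $(\bx,y,1)\in D(\hat f,Q)$, and $\mathcal C$ contains a point $(\bx,y,1,\bw_1,t_1,\dots,\bw_N,t_N)$ with $t_i\ge\hat f(\bw_i)$. Combine this point and the first one, with weights $z$ and $1-z$. The result is in $\mathcal C$, and
\[
zt_i+(1-z)\alpha_i\ge z\hat f(\bw_i)+(1-z)f(\ba_i)\ge f(z\bw_i+(1-z)\ba_i).
\]
Therefore $(z\bx,zy,z)\in R$.
\end{proof}

It remains to construct a function for which all small sets of anchors and cuts fail.

\begin{lemma}\label{lem:hard}
Suppose that $[-1,1]^d\subseteq Q\subseteq2\sqrt d\,\mathbb B$, and that $g$ is a polyhedral norm with $g\le1$ on $Q$. Suppose that $k\ge1$, $\beta\in[1/4,1]$ and $p>0$ satisfy
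\begin{itemize}
\item[(i)] $(d+1)\,\E[1-g(X)]\le\beta k$;
\item[(ii)] $\Pr\bigl(\nabla g(X)^\top\ba\ge1-\beta\bigr)\le p$ for every $\ba\in Q$.
\end{itemize}
Then there is a convex $f:\R^d\to\R$ such that, with $\mu:=\max_Qf$, every black-box scheme with $N\le1/(kp)$ and $M\le2^d$ has $\ex(R)\ge(1-o(1))/k$. The term $o(1)$ depends only on $k$ and $d$, and tends to $0$ as $k\to\infty$ and $d/k\to\infty$.
\end{lemma}
\begin{proof}
Let $\tau:=\sqrt{k/d}$ and $f:=f_1+f_2+f_3$, where
\[
f_1:=\max\{g,1-\tau\},\qquad f_2(\bx):=k^{3/4}\|\bx\|^2/d^2,\qquad f_3(\bx):=2\dist(\bx,Q)^2/\tau^2.
\]
On $Q$, we have $h\le1-g+4k^{3/4}/d$. So $(d+1)\E h(X)\le(1+o(1))\beta k$. Take $A$ from Theorem~\ref{thm:normal}. Computing fibers as in Lemma~\ref{lem:formula}, we get
\[
\ex(R)\ge\frac{\E\Psi}{(d+1)\E h(X)},\qquad
\Psi:=\min\Bigl\{\min_{\ba\in A}\delta_f(X,\ba,Z),\ \frac Z{1-Z}\min_j(f-\ell_j)(X)\Bigr\}\ge0.
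\]
It suffices to show that $\Psi\ge\beta-3\tau$ with probability $1-o(1)$. By Markov's inequality, except with probability at most $2k^{-1/4}+2\tau$, the pair $(\bx,z)=(X,Z)$ satisfies
\[
1-z\le k^{1/4}/d,\qquad g(\bx)\ge1-\tau/2.
\]
We assume both. For large $k$ and $d/k$, we then have $z\ge1/2$ and $2(1-z)\le\tau/2$.

\emph{Cuts.} The term $f_2$ gives $(f-\ell_j)(\bx)\ge k^{3/4}\|\bx-\bb_j\|^2/d^2$. So $\frac z{1-z}(f-\ell_j)(\bx)\ge1$, unless $\|\bx-\bb_j\|^2\le2d/\sqrt k$. This ball has volume at most $(4\pi e/\sqrt k)^{d/2}$, and $M\le2^d\le\vol(Q)$. So $X$ avoids all $M$ balls with probability $1-o(1)$.

\emph{Anchors with $\dist(\ba,Q)\ge\tau$.} For $\bx\in Q$, we have $f_3(z\bx+(1-z)\ba)\le(1-z)^2f_3(\ba)$. So $\delta_f\ge\delta_{f_3}\ge zf_3(\ba)\ge1$.

\emph{Anchors with $\dist(\ba,Q)<\tau$.} Let $\ba'$ be the point of $Q$ nearest to $\ba$. Because $g\le1$ on $\mathbb B$, the function $f_1$ is $1$-Lipschitz. Hence
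\[
\delta_f(\bx,\ba,z)\ge\delta_{f_1}(\bx,\ba,z)\ge\delta_{f_1}(\bx,\ba',z)-2\tau.
\]
The point $\bx':=z\bx+(1-z)\ba'$ has $g(\bx')\ge g(\bx)-2(1-z)\ge1-\tau$. Almost surely $\bc:=\nabla g(\bx')$ exists, and then
\[
f_1(\bx')=\bc^\top\bx'\le zf_1(\bx)+(1-z)\bc^\top\ba'.
\]
So $\delta_{f_1}(\bx,\ba',z)\ge1-\tau-\bc^\top\ba'$, which is at least $\beta-\tau$ unless $\bc^\top\ba'\ge1-\beta$.

For fixed $z$, the point $zX+(1-z)\ba'$ is uniform on a subset of $Q$ of relative volume $z^d$. By (ii), the exceptional event has probability at most $pz^{-d}$. Summing over the anchors and integrating against the density of $Z$, the total exceptional probability is at most
\[
Np(d+1)(d+2)\int_{1-k^{1/4}/d}^1(1-z)\,dz\le3Np\sqrt k\le3/\sqrt k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Consider black-box schemes with at most $2^d$ queries.
\begin{itemize}
\item[(a)] On every box of dimension $d$, there is a convex $f$ such that, with $\mu$ its concave envelope, every scheme with $\ex(R)\le\eps$ has
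\[
N\ge\bigl(2/\sqrt e-o(1)\bigr)^{1/\eps}.
\]
Here $o(1)\to0$ as $\eps\to0$ and $\eps d\to\infty$.
\item[(b)] There are absolute constants $c,\eps_0>0$ with the following property. Let $\nu\ge2$ and $0<\eps<\eps_0$. For infinitely many $d$, there are a polytope $Q\subset\R^d$ with at most $\nu d$ facets and an admissible pair for which every scheme with $\ex(R)\le\eps$ has $N\ge\nu^{c/\eps}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $Q=[-1,1]^d$. Fix $0<\eta<1$, and let $k:=\lfloor(1-\eta)/\eps\rfloor$. For $j=1,\dots,k$, put $u_j:=1-j/k$ and $\theta_j:=\artanh u_j$, and let $\theta:=\sum_j\theta_j$. With $|x|_{[j]}$ denoting the $j$-th largest of the $|x_i|$, define
\[
g(\bx):=\frac1\theta\sum_{j=1}^k\theta_j|x|_{[j]},\qquad \beta:=\frac1\theta\sum_{j=1}^k\theta_j(1-u_j).
\]
The weights decrease, so $g$ is a polyhedral norm, and $g\le1$ on $Q$. As $k\to\infty$,
\[
\beta\to\frac{\int_0^1(1-u)\artanh u\,du}{\int_0^1\artanh u\,du}=\frac\kappa{\ln2}>\frac14.
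\]
Because $\E[1-|X|_{[j]}]=j/(d+1)$, condition (i) of Lemma~\ref{lem:hard} holds with equality.

Given the values $|X_i|$, we have $\theta\,\nabla g(X)^\top\ba=\sum_j\pm\theta_ja_{i_j}$, with independent uniform signs. Also $\theta(1-\beta)=\sum_j\theta_ju_j$. So for $\ba\in Q$, the Chernoff bound gives
\[
\Pr\bigl(\nabla g(X)^\top\ba\ge1-\beta\bigr)\le\prod_{j=1}^ke^{-\theta_ju_j}\cosh\theta_j=\exp\Bigl(-\sum_{j=1}^kI(u_j)\Bigr),
\]
where $I(u):=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$. On $[0,1]$, the function $I$ increases from $0$ to $\ln2$, and its integral is $\kappa$. So $\sum_jI(u_j)\ge\kappa k-\ln2$, and (ii) holds with $p=2e^{-\kappa k}$.

By Lemma~\ref{lem:hard}, $N\le e^{\kappa k}/(2k)$ eventually forces $\ex(R)\ge(1-o(1))/k>\eps$. As $\eta$ is arbitrary, the bound follows. The function $f$ of that lemma takes the same value at all vertices, so $\mu=\max_Qf$ is its concave envelope.

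(b) For $\nu<17^{61}$, use (a). Otherwise, let $r:=\lfloor\log_{17}\nu\rfloor\ge61$. Take a centrally symmetric $\frac18$-net $\mathcal N$ of the unit sphere of $\R^r$, with $|\mathcal N|\le2\cdot17^r$. Let $K$ be the unit ball of the norm $\|\bx\|_K:=\max_{\bn\in\mathcal N}\bn^\top\bx/\sqrt r$. Every unit vector has inner product at least $127/128$ with some $\bn\in\mathcal N$. So
\[
\sqrt r\,\mathbb B\subseteq K\subseteq\tfrac{128}{127}\sqrt r\,\mathbb B.
\]
Let $Q:=K^q$ and $d:=rq$, with $q$ large. Then $Q$ has at most $\nu d$ facets, and $[-1,1]^d\subseteq Q\subseteq2\sqrt d\,\mathbb B$. Put $n:=\lfloor1/(10\eps)\rfloor$, $k:=8n$ and $\beta:=1/4$. Let $g(\bx)$ be the mean of the $n$ largest $K$-norms among the $q$ blocks of $\bx$.

The $K$-norms of the blocks of $X$ are distributed as $e^{-E_i/r}$, with $E_i$ independent standard exponential variables. The $n$-th smallest $E_i$ has mean at most $n/(q-n)$. So for $q\ge4n$,
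\[
\E[1-g(X)]\le\frac n{r(q-n)}\le\frac{2n}{d+1},
\]
which is (i).

For (ii), condition on the $K$-norms of the blocks. The directions $\boldsymbol\omega$ of the blocks remain independent, and each has density at most $(128/127)^r$ with respect to the uniform distribution on the sphere. The number $\nabla g(X)^\top\ba$ is the mean of $n$ terms $\bn^\top\bb/\sqrt r\le1$. Here $\bb\in K$ is a block of $\ba$, and $\bn$ is the point of $\mathcal N$ nearest to the corresponding $\boldsymbol\omega$. If a term is at least $1/2$, then
\[
\boldsymbol\omega^\top\bb/\|\bb\|\ge\tfrac{127}{256}-\tfrac18>\tfrac13.
\]
This cap has uniform measure at most $e^{-r/18}$ \cite[Lemma~2.2]{Bal97}. So its probability is at most $(128/127)^re^{-r/18}\le e^{-r/22}$. For the mean to reach $3/4$, at least half of the terms must be at least $1/2$. That event has probability at most $2^ne^{-rn/44}\le e^{-rn/88}$, so (ii) holds with $p=e^{-rn/88}$.

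For $\eps$ small and $q$ large, Lemma~\ref{lem:hard} shows that $\ex(R)\le\eps$ requires $N>e^{rn/88}/(8n)\ge\nu^{c/\eps}$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Measured by volume, the perspective function can be avoided for every convex function on every polytope.
\begin{itemize}
\item One occurrence of $f$ achieves a cut-off ratio of at most $1/2$ on any polytope, $1/3$ on a box, and $1/(d+2)$ on a simplex.
\item On high-dimensional polytopes with at most $\nu d$ facets, $\nu\ge2$, the worst-case number of occurrences needed for a small cut-off ratio $\eps$ is $\nu^{\Theta(1/\eps)}$.
\item On high-dimensional boxes, that number is $(2/\sqrt e+o(1))^{1/\eps}$, where $2/\sqrt e\approx1.213$.
\item Random anchors, chosen without looking at $f$, attain the last two counts.
\end{itemize}
These results have two limitations. First, most of the volume of $P$ lies where $1-z=O(1/d)$, so a small cut-off ratio does not guarantee a good bound for every objective. Second, the lower bounds do not apply to formulations that exploit the algebraic form of $f$, or that keep a division as in \cite{FSG20}.

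For future work, we have not determined the optimal number of anchors when $d=O(1/\eps)$. It would also be useful to test how a few anchored inequalities perform in NLP-based branch-and-bound.

\end{document}
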